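# Solving Sparse Markov Decision Processes in Subquadratic Time by Adaptive Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed policy in a Markov decision process (MDP) can be evaluated in nearly linear time. The known methods for optimizing a policy are much slower: they either pay a polynomial in the horizon or mixing time, or use dense linear algebra. We present a policy iteration scheme with adaptive, state-action-dependent learning rates that avoids both costs. For an MDP with $m$ state-action pairs and any fixed $\zeta>0$, it finds an $\varepsilon$-optimal policy with $\tilde O(m^{0.9+\zeta})$ approximate policy evaluations. The horizon, the mixing time and $1/\varepsilon$ enter only through logarithms, and no distribution mismatch coefficient appears. Sparse MDPs with $n$ states, discounted or average-reward, can therefore be solved in time $\tilde O(n^{1.9+\zeta})$. For long horizons the best previous bound was matrix multiplication time, about $n^{2.37}$. The main new ingredients are two structural properties of the sensitivity of occupancy measures to the policy, which hold in every MDP.

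## 1 INTRODUCTION

This paper asks how much harder it is to optimize a policy than to evaluate one, in an *infinite-horizon* MDP. Policy iteration and its regularized variants reduce the first task to the second. Their efficiency depends on how many evaluations the reduction needs.

Our starting point is the adaptive approximate policy iteration (AAPI) scheme of Hao et al. (2021). They observe that action values change slowly between successive policies, and exploit this with state-dependent learning rates. With exact evaluation, their bound gives an $\varepsilon$-optimal policy after $\tilde O(\rho\,t_{\rm mix}^4/\varepsilon)$ evaluations. Here $t_{\rm mix}$ is the mixing time, and the mismatch coefficient $\rho$ is at least the number of states. The mixing time enters because it controls how fast the values can change.

We instead track the *relative* change of the occupancy measure, which can be controlled without any mixing assumption. We prove two facts about its Jacobian with respect to the policy logits. First, a uniform sample of the rows captures all of its large singular directions. Second, every submatrix is the sum of a low-rank matrix and a matrix with small row and column sums. These facts let us compute a second-order policy update from few evaluations.

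The table compares running times for $n$ states, $m$ state-action pairs, $N$ nonzero transition probabilities and effective horizon $H$. Logarithmic and $m^{o(1)}$ factors are omitted.

| Method | Time | Time when $N=O(n)$ |
|---|---|---|
| Value iteration | $NH$ | $nH$ |
| Jin et al. (2024) | $N+mH^2$ | $nH^2$ |
| van den Brand et al. (2021) | $mn+n^{2.5}$ | $n^{2.5}$ |
| Cohen, Lee and Song (2019) | $m^{\omega}$, $\omega\approx2.37$ | $n^{\omega}$ |
| **This paper** | $Nm^{0.9+\zeta}$ | $n^{1.9+\zeta}$ |

To our knowledge, this is the first algorithm for general sparse MDPs that is subquadratic, or even faster than matrix multiplication, for every polynomially bounded horizon. It does not use fast matrix multiplication.

**Related work.** Howard's policy iteration is strongly polynomial for a fixed discount factor (Ye, 2011). Without that restriction it can take exponential time (Fearnley, 2010), even on deterministic MDPs (Zhong and Ye, 2026). Regularized schemes for the average-reward problem have bounds that are polynomial in mixing or mismatch parameters (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2019; Hao et al., 2021; Arda and Eryilmaz, 2026). Logarithmic dependence on the horizon has come from general linear programming, as in the table. Nearly linear time evaluation of a single policy is due to Cohen et al. (2016, 2018).

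Our outer loop is the classical primal barrier method of Roos and Vial (1992), written in policy space. Interior-point methods were earlier specialized to MDPs by Ye (2005). Reusing a solver through low-rank corrections goes back to Karmarkar (1984). The boundedness of relative sensitivities in Markov chains is known from O'Cinneide (1993).

We also use several standard randomized tools: leverage score sampling and estimation (Spielman and Srivastava, 2011), its ridge version (Cohen, Musco and Musco, 2017), entrywise sparsification (Achlioptas and McSherry, 2007), and random hubs (Ullman and Yannakakis, 1991). Nested sketched preconditioners for matrices with few large singular values appear in Dereziński, Musco and Yang (2025). Our contribution is the structure in Lemmas 5.2–5.4 and the solver built on it.

## 2 PROBLEM SETTING

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for the all-ones vector. Products, quotients and logarithms of vectors are entrywise.

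An MDP has a state space $\mathcal X$ of size $n$, a finite action space $\mathcal A$, rewards $r\in[0,1]^m$ with $m=n|\mathcal A|$, and a transition kernel $P$ with $N\ge m$ nonzero entries. For a pair $e=(x,a)$ we write $x_e=x$ and $\pi(e)=\pi(a|x)$. A vector in $\mathbb R^m$ is *state-constant* if its entries depend only on the state.

Fix a discount factor $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. The discounted value of $\pi$ is $V_\pi$, the optimal value is $V_*$, and the average reward is $\lambda_\pi$. Define
$$P^\pi(e,e')=P(x_{e'}|e)\,\pi(e'),\qquad \mathcal G_\pi=(I-\gamma P^\pi)^{-1}.$$
Then $\mathcal G_\pi v$ is the action-value function of $\pi$ for the reward $v$, and $\mathcal G_\pi^\top v$ is its discounted occupancy from the initial measure $v$. We call either computation a *policy evaluation*.

Let $\nu_\pi=\mathcal G_\pi^\top\pi$ be the occupancy measure obtained by starting with unit mass in every state. It satisfies
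$$\|\nu_\pi\|_1=nH,\qquad r^\top\nu_\pi=\sum_xV_\pi(x).$$
Define $A\in\mathbb R^{m\times n}$ by $(Ay)(e)=y(x_e)-\gamma\sum_xP(x|e)y(x)$. The occupancy measures are exactly the nonnegative solutions of $A^\top\nu=\mathbf 1$. A solution $\nu$ belongs to the policy $\pi(a|x)=\nu(x,a)/\nu(x)$, where $\nu(x)=\sum_a\nu(x,a)$.

Given $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, put $\Lambda=mH/(\varepsilon\delta)$. We fix a constant $\zeta>0$. The notation $\tilde O$ hides a polynomial in $\log\Lambda$ that may depend on $\zeta$. Time counts arithmetic operations. "With high probability" means with probability at least $1-\Lambda^{-b}$, for any desired constant $b$.

## 3 ALGORITHM

The algorithm tracks the maximizer of $c^\top\nu_\pi+\sum_e\log\nu_\pi(e)$ while the reward vector $c$ changes slowly. Its iterations are grouped into phases of length $\tau=\lceil m^{1/5}\rceil$.

**Policy improvement.** For a positive occupancy measure $\nu$ with $D=\mathrm{diag}(\nu)$, define
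$$u(\nu,c)=\text{the orthogonal projection of }\mathbf 1+Dc\text{ onto }\{u:A^\top Du=0\}.\tag{1}$$
The next policy is $\pi^+(a|x)\propto\pi(a|x)\,(1+u(x,a))$.

**Remark 3.1.** Equivalently, $u=\mathbf 1+D(c-Ay)$, where $y$ minimizes the norm of this vector. For $c=\eta r$ and $v=y/\eta$, the update reads
$$\pi^+(a|x)\propto\pi(a|x)\Big(2+\eta\,\nu(x,a)\big[r(x,a)+\gamma (Pv)(x,a)-v(x)\big]\Big).$$
This is a multiplicative update by the advantage of a least-squares critic $v$. As in AAPI, the learning rate is local and adaptive. Here it is $\eta\,\nu(x,a)$.

**Policy evaluation.** At the start of each phase we call the current policy the *anchor* and use evaluations of it to build a preconditioner. Every projection (1) in that phase is computed with this preconditioner. The algorithm accesses $P$ only through evaluations.

**Reward schedule.** Let $\pi_0$ be uniform, $\alpha=1/(16\sqrt m)$ and $\eta_0=1/(32nH)$. Start from $c_0=-\mathbf 1/\nu_{\pi_0}$. Multiply by $1-\alpha$ at each step until $\|c_k\|_\infty\le\eta_0$. Let the next vector be $\eta_0r$. Then multiply by $1+\alpha$ at each step until $c_K=\eta r$ with $\eta\ge2m/\varepsilon$. This gives $K=O(\sqrt m\log\Lambda)$ and $\|c_k\|_\infty\le4m/\varepsilon$.

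> **Algorithm 1.**
> 1. **Initialize** the uniform policy $\pi_0$ and the schedule $c_0,\dots,c_K$.
> 2. **For** $k=0,\dots,K-1$:
>    - If $\tau$ divides $k$, make $\pi_k$ the anchor and run the preprocessing of Lemma 5.5.
>    - Using Lemma 5.6, compute $\tilde u_k$ with
>    $$\|\tilde u_k-u(\nu_{\pi_k},c_k)\|_\infty\le 1/(256m^2).\tag{2}$$
>    - Set $\pi_{k+1}(a|x)\propto\pi_k(a|x)(1+\tilde u_k(x,a))$.
> 3. **Output** $\pi_K$.

## 4 ANALYSIS

We need the evaluations to have inverse polynomial accuracy.

**Condition 4.1.** On input $(\pi,v)$, the evaluation routine returns $\mathcal G_\pi v$ or $\mathcal G_\pi^\top v$, as requested, with error at most $\Lambda^{-b}\|v\|$. Here $b$ is a sufficiently large constant depending only on $\zeta$.

**Theorem 4.2 (Main result).** *Consider any discounted MDP and suppose Condition 4.1 holds. With probability at least $1-\delta$, Algorithm 1 returns a policy with*
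$$V_{\pi_K}(x)\ge V_*(x)-\varepsilon\quad\text{for all }x,$$
*using $\tilde O(m^{0.9+\zeta})$ evaluations and $\tilde O(m^{1.9+\zeta})$ other operations. If $P$ is given explicitly, the evaluations can be implemented so that the total time is $\tilde O(Nm^{0.9+\zeta})$.*

**Corollary 4.3 (Average reward).** *Suppose the optimality equation*
$$\lambda_*+v_*(x)=\max_a\,[r(x,a)+(Pv_*)(x,a)]$$
*has a solution whose span $\max v_*-\min v_*$ is at most a known number $B_0\ge1$. Then a policy with average reward at least $\lambda_*-\varepsilon$ from every state can be found within the same bounds, with logarithms of $mB_0/(\varepsilon\delta)$.*

**Remark 4.4.** The optimality equation is solvable in every weakly communicating MDP. In the ergodic setting of Hao et al. (2021) one can take $B_0=O(t_{\rm mix})$. For a bounded number of actions, the evaluation count falls from $\tilde O(\rho\,t_{\rm mix}^4/\varepsilon)$, with $\rho\ge n$, to $\tilde O(n^{0.9+\zeta})$.

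**Remark 4.5.** Our evaluation primitive is richer than that of AAPI, since it includes occupancies and auxiliary rewards. Each call still takes nearly linear time. The theorem concerns planning and does not give a regret bound for learning from samples.

## 5 PROOF SKETCH

We state the main lemmas here and prove them in Appendix A.

A *unit* of work is one evaluation together with $m$ arithmetic operations. A matrix $M$ has *cost* $\mathcal T$ if $\|M\|\le\Lambda^{O(1)}$ and, for any prescribed constant $b$, we can compute $Mv$ to error $\Lambda^{-b}\|v\|$ with $\tilde O(\mathcal T)$ units. Costs below one are allowed when no evaluation is used. Costs add under a bounded number of sums and products. All our subroutines are nested to a depth depending only on $\zeta$, so a single constant in Condition 4.1 serves them all.

Call a policy *regular* if $\min_e\nu_\pi(e)\ge\Lambda^{-O(1)}$.

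**Step 1: few, small updates.** The first lemma is the standard barrier analysis.

**Lemma 5.1.** *Suppose (2) holds at all iterations before $k$. Then $\pi_k$ is regular, and $\|\log\nu_{\pi_k}-\log\nu_{\pi_{k-1}}\|\le1$ if $k\ge1$. If $k=K$, then $V_{\pi_K}\ge V_*-\varepsilon\mathbf 1$.*

It remains to compute each of the $\tilde O(\sqrt m)$ projections with $\tilde O(m^{2/5+\zeta})$ units on average.

**Step 2: sensitivity of the occupancy measure.** Fix a positive policy $\pi$, and let $\nu=\nu_\pi$ and $D=\mathrm{diag}(\nu)$. Define
$$R(e,e')=\frac{\gamma\,\nu(e')P(x_e|e')}{\nu(x_e)},\qquad(\Pi\theta)(e)=\sum_a\pi(a|x_e)\theta(x_e,a),$$
$$W=(I-R)^{-1}(I-\Pi).$$
The matrix $W$ is the Jacobian of $\log\nu_\pi$ with respect to the logits of $\pi$. The rows of $R$ sum to $1-1/\nu(x_e)<1$, so $R$ defines a killed chain $e_t=(x_t,a_t)$. It runs the MDP backwards in time. Let $w_x=\sum_a\pi(a|x)W((x,a),\cdot)$.

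**Lemma 5.2 (First-visit formula).** *For every pair $e$ and every stopping time $\sigma$ of the backward chain started at $e$,*
$$W(e,\cdot)=\sum_x\mathbb P_e(\sigma<\infty,\,x_\sigma=x)\,w_x+\mathbb E_e[\xi].$$
*Here $\sigma=\infty$ if the chain is killed before stopping. The block $\xi(x,\cdot)$ of the random vector $\xi\in\mathbb R^m$ is a difference of two probability vectors if $x$ is visited by time $\sigma$. Otherwise it is zero.*

Each state contributes once, however often the chain returns to it. This removes the horizon from the analysis. Two choices of $\sigma$ give the two properties we need.

**Lemma 5.3 (No row is exceptional).** *For every integer $L\ge1$ and every $\theta\in\mathbb R^m$,*
$$\|W\theta\|_\infty^2\le\frac3L\big(L^2\|\theta\|^2+\|W\theta\|^2\big).$$

**Lemma 5.4 (Submatrices are compressible).** *Let $\pi$ be regular, let $S,T$ be sets of at most $s$ pairs, and let $1\le h\le s\le m$. With high probability, $\tilde O(s+s^2h/m)$ units suffice to compute explicit matrices $E,U,F$ of norm $\Lambda^{O(1)}$ such that:*

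- *$\|W_{ST}-E-UF\|\le1$;*
- *$U$ has $\tilde O(h)$ columns;*
- *every row and every column of $E$ has $\ell_1$-norm $\tilde O(s/h)$.*

**Step 3: a fast regularized solver.** From now on let $L=\lceil m^{2/5}\rceil$ and $\Sigma=L^2I+W^\top W$. Lemma 5.3 reduces the inversion of $\Sigma$ to a problem about a submatrix of $W$ of order $\tilde O(m^{3/5})$. Multiplying by that submatrix would still take about $m^{6/5}$ operations. Lemma 5.4 lets us replace it by a sparse matrix plus a low-rank one.

**Lemma 5.5.** *Let $\pi$ be regular. With high probability, after $\tilde O(m^{3/5+\zeta})$ units of preprocessing, $\Sigma^{-1}$ has cost $m^\zeta$.*

**Step 4: reuse within a phase.** During a phase, only $O(\tau^2)$ occupancies differ from those of the anchor by more than a constant factor. We correct for these exactly. Removing the regularization then takes $\tilde O(L)$ iterations.

**Lemma 5.6.** *Suppose the preprocessing of Lemma 5.5 has succeeded for a regular anchor $\bar\pi$. Let $\pi$ be regular with $\|\log\nu_\pi-\log\nu_{\bar\pi}\|\le\tau$, and let $\|c\|\le\Lambda^{O(1)}$. Then $u(\nu_\pi,c)$ can be computed to the accuracy (2) with $\tilde O(m^{2/5+\zeta})$ units.*

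## 6 CONCLUSION

We have shown that an MDP can be solved with a sublinear number of policy evaluations and nearly linear work per evaluation, with only logarithmic dependence on the horizon or mixing time. Sparse MDPs can therefore be solved in subquadratic time.

The result is asymptotic, and we have not tested it empirically. It does not improve the known bounds for dense MDPs, and it is not strongly polynomial. It would be interesting to reach $\tilde O(\sqrt m)$ evaluations, which is the number of policy updates. Another question is whether Lemmas 5.3 and 5.4 help when the evaluations come from sampled trajectories.

---

# Supplement

Appendix A proves the main results. Appendix B gives a solver for matrices with small row and column sums. Appendix C collects the standard tools.

## A Proofs of main results

### A.1 Proof of Theorem 4.2 and Corollary 4.3: main result

Take a union bound over the $\Lambda^{O(1)}$ randomized steps. Each preprocessing uses fresh randomness, and its guarantee holds for all later input vectors.

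We show (2) by induction on $k$. If it holds before iteration $k$, Lemma 5.1 shows that $\pi_k$ and its anchor are regular, with log-occupancies at distance at most $\tau$. Lemma 5.6 then gives (2) at iteration $k$. Hence $\pi_K$ is $\varepsilon$-optimal. The number of units is
$$\lceil K/\tau\rceil\,\tilde O(m^{3/5+\zeta})+K\,\tilde O(m^{2/5+\zeta})=\tilde O(m^{9/10+\zeta}).$$

To implement an evaluation, view $P$ as an $m\times n$ matrix. Let $\boldsymbol\pi$ be the $n\times m$ matrix that averages over actions according to $\pi$. Then
$$\mathcal G_\pi=I+\gamma P(I-\gamma\boldsymbol\pi P)^{-1}\boldsymbol\pi.$$
The stochastic matrix $\boldsymbol\pi P$ has at most $N$ nonzeros. By Lemma C.1, each evaluation takes $\tilde O(N)$ time. This proves the theorem.

For the corollary, take $H=(B_0+1)/\varepsilon$ and find $\pi$ with $V_\pi\ge V_*-\mathbf 1$. Let $\mathcal P$ be the state transition matrix of a policy attaining the maximum in the optimality equation. Its reward is $\lambda_*\mathbf 1+(I-\mathcal P)v_*$, so
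$$V_*\ge H\lambda_*\mathbf 1+v_*-(1-\gamma)(I-\gamma\mathcal P)^{-1}\mathcal Pv_*\ge(H\lambda_*-B_0)\mathbf 1.$$
The last step holds because $(1-\gamma)(I-\gamma\mathcal P)^{-1}\mathcal P$ is stochastic.

Let $\mathcal P_\infty$ be the Cesàro limit of the state chain of $\pi$. Multiplying the discounted Bellman equation by $\mathcal P_\infty$ shows that the vector of average rewards of $\pi$ is $\mathcal P_\infty V_\pi/H$. Each entry is at least $\lambda_*-(B_0+1)/H=\lambda_*-\varepsilon$. ∎

### A.2 Basic identities

We have $R=D^{-1}(\gamma P^\pi)^\top D$, and so $(I-R)^{-1}=D^{-1}\mathcal G_\pi^\top D$. One evaluation gives $D$. For a regular policy, $(I-R)^{-1}$, $W$ and $W^\top$ therefore have cost $1$.

The row $R(e,\cdot)$ depends only on $x_e$. Thus $Ru$ is always state-constant, and $\Pi R=R$. The vector $u=W\theta$ is the unique solution of
$$u=(I-\Pi)\theta+Ru.\tag{3}$$
This has three consequences.

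**(i)** $W\theta-\theta$ is state-constant, and $W$ vanishes on state-constant vectors.

**(ii)** $\Pi W=RW$, and $\mathrm{range}(W)=\{u:A^\top Du=0\}$. Indeed, $A^\top Du=0$ is equivalent to $\Pi u=Ru$. Applying $\Pi$ to (3) gives this equation. Conversely, if $\Pi u=Ru$, then $u$ solves (3) with $\theta=u$.

**(iii)** If $\pi_t\propto\pi\exp(t\theta)$, then $\frac{d}{dt}\log\nu_{\pi_t}=W\theta$ at $t=0$. To see this, differentiate the logarithm of
$$\nu(e)=\pi(e)\Big(1+\gamma\sum_{e'}\nu(e')P(x_e|e')\Big).$$
The result is (3).

### A.3 Proof of Lemma 5.2: first-visit formula

Expanding $(I-R)^{-1}$ gives
$$W(e,(x,a))=\mathbb E_e\sum_{t:\,x_t=x}\big(\mathbb I\{a_t=a\}-\pi(a|x)\big).\tag{4}$$

Fix $x$ and start the chain at a pair with state $x$. Let $p_a$ be the probability that it returns to $x$ and that the first return is at $(x,a)$. This does not depend on the starting action. Put $p=\sum_ap_a<1$.

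We claim that $p_a\le\pi(a|x)$. A first-return path $e_0=(x,a_0),e_1,\dots,e_t=(x,a)$ has probability
$$\prod_{i=1}^tR(e_{i-1},e_i)=\frac{\pi(a|x)}{\pi(a_0|x)}\prod_{i=1}^t\gamma P^\pi(e_i,e_{i-1}).$$
Multiply by $\pi(a_0|x)$ and sum over $a_0$ and over all such paths. This shows that $p_a/\pi(a|x)$ is the probability that the forward killed chain $\gamma P^\pi$, started at $(x,a)$, returns to $x$. The claim follows.

Let $g_a$ be the expected contribution to (4) of the visits to $x$ after the first, given that there is a first. By the strong Markov property,
$$g_a=p_a-p\,\pi(a|x)+p\,g_a.$$
Therefore
$$q_x(a):=\pi(a|x)-g_a=\frac{\pi(a|x)-p_a}{1-p}$$
defines a probability vector.

For a finite path, define $\Phi\in\mathbb R^m$ as follows. If the path first visits $x$ at the pair $(x,a)$, let $\Phi(x,\cdot)=\mathbf 1_a-q_x$. If it never visits $x$, let $\Phi(x,\cdot)=0$. Then (4) becomes
$$W(e,\cdot)=\mathbb E_e\,\Phi(e_0,e_1,\dots).$$

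By (ii), $w_x$ is the row of $RW$ at state $x$. So on $\{\sigma<\infty\}$, the conditional mean of $\Phi(e_{\sigma+1},\dots)$ given the past is $w_{x_\sigma}$. Set
$$\xi=\Phi(e_0,e_1,\dots)-\Phi(e_{\sigma+1},\dots),$$
where the second path is empty if $\sigma=\infty$. This gives the stated identity.

If $x$ is not visited by time $\sigma$, its two blocks cancel. Otherwise $\xi(x,\cdot)$ has the form $\mathbf 1_a-\mathbf 1_{a'}$ or $\mathbf 1_a-q_x$, according to whether or not $x$ is also visited after $\sigma$. ∎

Taking $\sigma=\infty$ shows that the entries of $W$ lie in $[-1,1]$ and that its rows have $\ell_1$-norm at most $2n$. Together with (iii), for positive policies with logits $\theta,\theta'$,
$$\|\log\nu_\theta-\log\nu_{\theta'}\|_\infty\le2n\|\theta-\theta'\|_\infty.\tag{5}$$

### A.4 Proof of Lemma 5.1: few, small updates

Write $\nu_k=\nu_{\pi_k}$ and
$$\Delta(\nu,c)=\|u(\nu,c)\|=\min_y\|\mathbf 1-\nu\,(Ay-c)\|.$$
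We show by induction that $\Delta(\nu_k,c_k)\le1/4$. Initially this quantity is zero, up to the negligible error in computing $c_0$.

Let $u=u(\nu_k,c_k)$, let $y$ be the minimizer, and put $z=Ay-c_k$. Then $\nu_kz=\mathbf 1-u$. The vector $\nu^+=\nu_k(\mathbf 1+u)$ is positive and satisfies $A^\top\nu^+=\mathbf 1$. It is therefore the occupancy measure of the policy proportional to $\pi_k(\mathbf 1+u)$.

By (2), the logits of that policy and of $\pi_{k+1}$ differ by at most $1/(128m^2)$. By (5),
$$\|\log\nu_{k+1}-\log\nu^+\|_\infty\le1/(64m).$$
Hence $\nu_{k+1}=\nu^+(\mathbf 1+f)$ with $\|f\|\le1/32$, and
$$\|\mathbf 1-\nu_{k+1}z\|=\|u^2-f(\mathbf 1-u^2)\|\le\tfrac1{16}+\tfrac1{32}\le\tfrac18.$$

If $c_{k+1}=(1\pm\alpha)c_k$, scale $y$ by the same factor. This gives
$$\Delta(\nu_{k+1},c_{k+1})\le(1+\alpha)/8+\alpha\sqrt m\le1/4.$$
At the step where the schedule switches to $\eta_0r$, keep $y$. The residual grows by at most $\|\nu_{k+1}\|_1\cdot2\eta_0=1/16$. This completes the induction. We also obtain
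$$\|\log\nu_{k+1}-\log\nu_k\|\le\tfrac43\|u\|+\tfrac1{64}\le1.$$

The invariant gives $3/4\le\nu_k(e)z(e)\le5/4$, so $z>0$. For any occupancy measure $\nu'$, the constraint $A^\top(\nu'-\nu_k)=0$ implies
$$c_k^\top(\nu'-\nu_k)+z^\top\nu'=z^\top\nu_k\le5m/4.\tag{6}$$
Take $\nu'=\nu_0$, whose entries are at least $1/m$. Then $\|z\|_\infty\le m(5m/4+2nH\|c_k\|_\infty)\le\Lambda^{O(1)}$, so $\pi_k$ is regular.

For $k=K$, take $\nu'$ optimal in (6). This gives $\sum_x(V_*(x)-V_{\pi_K}(x))\le5m/(4\eta)\le\varepsilon$, and every term is nonnegative. ∎

### A.5 Proof of Lemma 5.3: no row is exceptional

Let $u=W\theta$ and $y(x)=w_x\theta=\sum_a\pi(a|x)u(x,a)$. Then $\|y\|\le\|u\|$.

For $j\le L$, let $\sigma_j$ be the time at which the backward chain reaches its $j$-th distinct state. The corresponding vector $\xi$ has at most $L$ nonzero blocks, each of squared norm at most $2$. Lemma 5.2 gives
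$$|u(e)|\le\mathbb E_e\big[|y(x_{\sigma_j})|\,\mathbb I\{\sigma_j<\infty\}\big]+\sqrt{2L}\,\|\theta\|.$$

Average over $j=1,\dots,L$. On every path the states $x_{\sigma_j}$ are distinct, so the sum of the values $|y(x_{\sigma_j})|$ is at most $\sqrt L\,\|y\|$. Hence
$$|u(e)|\le\|u\|/\sqrt L+\sqrt{2L}\,\|\theta\|.$$
Squaring and applying Cauchy–Schwarz proves the lemma. ∎

### A.6 Proof of Lemma 5.4: submatrices are compressible

We process the columns in $O(\log m)$ rounds. Let $T'\subseteq T$ be the columns that remain. If $|T'|\le h$, put all of them in the low-rank part and stop.

Otherwise let $\mathcal X'$ be the set of states occurring in $T'$. Form a set of hubs $Z\subseteq\mathcal X'$ by including each state independently with probability $h/|T'|$. With high probability $|Z|=\tilde O(h)$. Lemma 5.2, with $\sigma$ the hitting time of $Z$, gives
$$W_{ST'}=U'F'+E',\qquad U'(e,z)=\mathbb P_e(\sigma<\infty,\,x_\sigma=z),\qquad F'(z,\cdot)=w_z|_{T'}.$$

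**Row sums.** Let $\chi$ be the number of states of $\mathcal X'$ visited by time $\sigma$. Row $e$ of $E'$ has $\ell_1$-norm at most $2\mathbb E_e\chi$.

For a fixed path, $\chi>t$ requires that its first $t$ distinct states in $\mathcal X'$ are not hubs. Over the choice of $Z$, this has probability at most $\exp(-th/|T'|)$. Choose
$$t=\big\lceil(|T'|/h)\log(m^2\Lambda^{b})\big\rceil.$$
By Markov's inequality and a union bound, with probability at least $1-\Lambda^{-b}$ we have $\mathbb P_e(\chi>t)\le1/m$ for all $e$. Since $\chi\le m$, every row of $E'$ then has $\ell_1$-norm at most $2(t+1)=\tilde O(|T'|/h)$.

**Column sums.** The absolute values of all entries of $E'$ sum to $\tilde O(s|T'|/h)$. So each of the $\lceil|T'|/2\rceil$ lightest columns has $\ell_1$-norm $\tilde O(s/h)$. Keep the decomposition for these columns and pass the others to the next round. Concatenating the rounds multiplies the row sums and the inner dimension by at most $O(\log m)$.

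**Computation.** The matrix $W_{ST}$ takes $\tilde O(s)$ units, and $F'$ takes $\tilde O(h)$ units.

For $U'$, let $g_z(e)$ be the expected number of visits to state $z$ from $e$. This is $(I-R)^{-1}$ applied to the indicator of the pairs of $z$, and it is state-constant. Let $\Gamma(z',z)$ be its value at the hub $z'$. The strong Markov property gives
$$g_z(e)=\sum_{z'\in Z}U'(e,z')\,\Gamma(z',z).$$
Moreover $\Gamma^{-1}=I-R_Z$, where $R_Z$ is the substochastic transition matrix of the chain observed only at its visits to $Z$. Both $\Gamma$ and $\Gamma^{-1}$ thus have norm $\Lambda^{O(1)}$. So $U'$ can be recovered to any inverse polynomial accuracy from $\tilde O(h)$ evaluations.

The dense algebra, including the product $U'F'$, takes $\tilde O(s^2h)$ operations. At sufficient accuracy, the numerical errors change the decomposition and each row or column sum by less than $1$. ∎

### A.7 Proof of Lemma 5.5: a fast regularized solver

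Write $M\approx M'$ if $M\preceq\kappa M'$ and $M'\preceq\kappa M$ for a known $\kappa=\tilde O(1)$. Let $b'\ge1$ be the constant of Lemma C.2. All claims below hold with high probability.

**Step 1: sample rows.** By Lemma 5.3, every row $w$ of $W$ satisfies $w\Sigma^{-1}w^\top\le3/L$. Keep each row independently with probability
$$p=\min\{1,\,3b'\log\Lambda/L\}\ge1/L.$$
Let $S$ be the set kept, and put $X=W_{S\cdot}/(L\sqrt p)$. Then $|S|=\tilde O(m^{3/5})$, and Lemma C.2 gives
$$\Sigma\approx L^2(I+X^\top X).\tag{7}$$
Both $X$ and $X^\top$ have cost $1$. Since $\|W\|\le m$, (7) implies $\|X\|=\tilde O(m^{3/5})$.

**Step 2: sample columns.** For each column $X_j$, let $\ell_j=X_j^\top(I+XX^\top)^{-1}X_j$. These numbers sum to at most $|S|$. They are the squared column norms of
$$\begin{pmatrix}I\\X^\top\end{pmatrix}(I+XX^\top)^{-1}X.$$
By the Johnson–Lindenstrauss lemma, multiplying this matrix on the left by $O(\log\Lambda)$ random sign vectors gives estimates with $\ell_j\le\hat\ell_j\le4\ell_j+1/m$. The additive term absorbs numerical error. Each product takes $\tilde O(m^{3/5})$ units, by Lemma C.4 with the identity as preconditioner.

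Keep column $j$ independently with probability $p_j=\min\{1,\,p+b'\hat\ell_j\log\Lambda\}$. The set $T$ kept has size $\tilde O(m^{3/5})$. Let $Y=X_{\cdot T}\,\mathrm{diag}(p_j^{-1/2})$. By Lemma C.2,
$$I+XX^\top\approx I+YY^\top.\tag{8}$$
The matrix $Y$ is $W_{ST}$ with column $j$ multiplied by $1/(L\sqrt{pp_j})$. This factor is at most $1$, because $p_j\ge p\ge1/L$.

**Step 3: compress.** Apply Lemma 5.4 with $h=L$ and $s=\max\{|S|,|T|,h\}=\tilde O(m^{3/5})$. This takes $\tilde O(m^{3/5})$ units. After rescaling columns, we have $\|Y-E-UF\|\le1$. The rows and columns of $E$ have $\ell_1$-norm at most some $\beta=\tilde O(m^{1/5})$.

Apply Lemma B.1 with $q=\lceil1/\zeta\rceil$. It produces a matrix $E_0$ with $\tilde O(s\beta^2)=\tilde O(m)$ nonzeros and $\|E-E_0\|=\tilde O(1)$, such that $(I+E_0E_0^\top)^{-1}$ has cost $m^\zeta$.

Let $\tilde Y=E_0+UF$. Then $\|Y-\tilde Y\|=\tilde O(1)$, and (10) below gives
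$$I+YY^\top\approx I+\tilde Y\tilde Y^\top.\tag{9}$$

**Step 4: invert.** We have
$$I+\tilde Y\tilde Y^\top=(I+E_0E_0^\top)+\begin{pmatrix}U&E_0F^\top\end{pmatrix}\begin{pmatrix}F\tilde Y^\top\\U^\top\end{pmatrix}.$$
The inner dimension is $\tilde O(m^{2/5})$. Each factor can be applied in $\tilde O(sh+m)=\tilde O(m)$ operations. By Lemma C.5, after $\tilde O(m^{2/5+\zeta})$ further units, $(I+\tilde Y\tilde Y^\top)^{-1}$ has cost $m^\zeta$.

By (8), (9) and Lemma C.4, the same holds for $(I+XX^\top)^{-1}$. It therefore holds for
$$(I+X^\top X)^{-1}=I-X^\top(I+XX^\top)^{-1}X.$$
By (7) and Lemma C.4, it holds for $\Sigma^{-1}$. ∎

### A.8 Proof of Lemma 5.6: reuse within a phase

In this proof $W$ and $\Sigma$ belong to the anchor. Let $C=\mathrm{diag}(\nu_{\bar\pi}/\nu_\pi)$, and let $O_0$ be the orthogonal projector onto the state-constant vectors.

**Reduction to a linear system.** By (ii), the subspace in (1) for $\nu_\pi$ is $\mathrm{range}(CW)$. By (i), $WO_0=0$ and $\|W\theta\|\ge\|(I-O_0)\theta\|$. Hence
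$$M=W^\top C^2W+O_0$$
has eigenvalues between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, and the required projector is $CWM^{-1}W^\top C$. It suffices to apply $M^{-1}$.

**The changed coordinates.** From the computed occupancies, choose a set $J$ such that $|\log C_{ee}|\ge1/2$ on $J$ and $|\log C_{ee}|\le2$ off $J$. Then $|J|\le4\tau^2=O(m^{2/5})$.

Let $\hat C$ be the diagonal matrix that agrees with $C$ on $J$ and equals $1$ elsewhere. The matrix $\hat M=W^\top\hat C^2W+O_0$ is within a constant factor of $M$ in the semidefinite order.

**The preconditioner.** Let $O_1$ be the orthogonal projector onto the vectors that vanish on $J$ and sum to zero at each state. Define
$$B=W^\top\hat C^2W+L^2(O_0+O_1).$$
The projector $O_1$ annihilates state-constant vectors and vectors supported on $J$. By (i),
$$O_1\theta=O_1W\theta=O_1\hat CW\theta.$$
Thus $O_1\preceq W^\top\hat C^2W$, and
$$\hat M\preceq B\preceq(1+L^2)\hat M.$$

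**Applying $B^{-1}$.** Since $O_0O_1=0$,
$$B=\Sigma+W^\top(\hat C^2-I)W-L^2(I-O_0)(I-O_1).$$
The second term factors through $\mathbb R^J$, with factors of cost $1$.

The same is true of the third term. Let $\bar\theta$ be the state-constant vector obtained by averaging $\theta$ over the pairs outside $J$ at each state, with value $0$ if there are none. Let $I_J$ embed $\mathbb R^J$ in $\mathbb R^m$. Then $(I-O_1)\theta=\bar\theta+I_J(\theta-\bar\theta)_J$, so
$$(I-O_0)(I-O_1)\theta=(I-O_0)I_J(\theta-\bar\theta)_J.$$

Lemma C.5 now applies with inner dimension $2|J|$. After $\tilde O(m^{2/5+\zeta})$ units, $B^{-1}$ has cost $m^\zeta$. By Lemma C.4, $M^{-1}$ has cost $Lm^\zeta=O(m^{2/5+\zeta})$. ∎

## B Matrices with small row and column sums

We first record an elementary fact:
$$\|Y-Y'\|=\tilde O(t)\quad\Longrightarrow\quad t^2I+YY^\top\approx t^2I+Y'Y'^\top.\tag{10}$$
It follows from $\|Y^\top v\|^2\le2\|Y'^\top v\|^2+2\|Y-Y'\|^2\|v\|^2$ and the symmetric inequality.

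**Lemma B.1.** *Let $E$ be an explicit matrix with at most $s\le m$ rows and columns, each of $\ell_1$-norm at most $\beta$, where $1\le\beta\le\Lambda^{O(1)}$. Fix an integer $q\ge1$. With high probability, $\tilde O(s^2)$ operations produce a matrix $E_0$ with $\tilde O(s\beta^2)$ nonzeros such that $\|E-E_0\|=\tilde O(1)$ and $(I+E_0E_0^\top)^{-1}$ has cost $s\beta^{2+1/q}/m$.*

**Proof.** For $i=0,\dots,q$, let $t_i=\beta^{i/q}$. Form $E_i$ by keeping each entry $E(j,l)$ independently with probability $\min\{1,\beta|E(j,l)|/t_i^2\}$ and dividing it by that probability. With high probability $E_i$ has $\tilde O(s\beta^2/t_i^2)$ nonzeros.

Each entry of $E_i-E$ has mean zero, magnitude at most $t_i^2/\beta\le t_i$, and variance at most $t_i^2|E(j,l)|/\beta$. The variances in any row or column sum to at most $t_i^2$. Lemma C.3 gives $\|E_i-E\|=\tilde O(t_i)$.

Put $\Sigma_i=t_i^2I+E_iE_i^\top$. By (10), $\Sigma_i\approx t_i^2I+EE^\top$. So $\Sigma_{i+1}$ preconditions $\Sigma_i$ with condition number $\tilde O(\beta^{2/q})$. The row and column bounds give $\|E\|\le\beta$, so $\Sigma_q\approx\beta^2I$.

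Let $\mathcal T_i$ be the number of operations needed to apply $\Sigma_i^{-1}$. By Lemma C.4,
$$\mathcal T_q=\tilde O(s),\qquad\mathcal T_i=\tilde O\big(\beta^{1/q}(s\beta^2/t_i^2+\mathcal T_{i+1})\big).$$
Since $q$ is constant, backward induction gives $\mathcal T_i=\tilde O(s\beta^{2+1/q}/t_i^2)$. Take $i=0$. ∎

## C Supporting lemmas

**Lemma C.1 (Cohen et al., 2016, 2018).** *Let $\mathcal P$ be an $n\times n$ stochastic matrix with at most $N$ nonzeros, and let $M$ be $I-\gamma\mathcal P$ or its transpose. Given $v$ and $\epsilon,\delta'\in(0,1/2)$, one can compute $M^{-1}v$ to error $\epsilon\|v\|$, with probability at least $1-\delta'$, in time $N\log^{O(1)}(nH/(\epsilon\delta'))$.*

This is their solver for row or column diagonally dominant systems, applied to a matrix with dominance margin $1/H$.

**Lemma C.2 (Leverage score sampling).** *Let $M=\kappa I+\sum_iv_iv_i^\top$ have dimension at most $m$, with $\kappa>0$. Keep each index independently with probability $p_i\ge\min\{1,\,b'\,v_i^\top M^{-1}v_i\log\Lambda\}$, where $b'$ is a large enough constant. With high probability,*
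$$\tfrac12M\preceq\kappa I+\sum_{i\text{ kept}}v_iv_i^\top/p_i\preceq\tfrac32M.$$

This follows from the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), after conjugating by $M^{-1/2}$ and splitting the deterministic terms into small pieces.

**Lemma C.3 (Matrix Bernstein; Tropp, 2012, Theorem 1.6).** *Let $Z$ have at most $m$ rows and columns, and independent mean-zero entries bounded by $t$. If the variances in every row and column sum to at most $t^2$, then $\|Z\|=O(t\log\Lambda)$ with high probability.*

**Lemma C.4 (Preconditioned iteration).** *Let $M$ and $B$ be positive definite, with eigenvalues between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Suppose $\mu_-B\preceq M\preceq\mu_+B$ for known $\mu_\pm$ in the same range. If $M$ and $B^{-1}$ have cost $\mathcal T$, then $M^{-1}$ has cost $\mathcal T\sqrt{\mu_+/\mu_-}$.*

**Proof.** To solve $My=v$, run Polyak's heavy-ball iteration from $y_0=y_{-1}=0$:
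$$y_{t+1}=y_t+\frac{4B^{-1}(v-My_t)}{(\sqrt{\mu_+}+\sqrt{\mu_-})^2}+\varrho^2(y_t-y_{t-1}),\qquad\varrho=\frac{\sqrt{\mu_+}-\sqrt{\mu_-}}{\sqrt{\mu_+}+\sqrt{\mu_-}}.$$
Expand $B^{1/2}(y_t-M^{-1}v)$ in an eigenbasis of $B^{-1/2}MB^{-1/2}$. Each coordinate satisfies a two-term recurrence whose characteristic roots both have modulus $\varrho$. A unit perturbation therefore has effect at most $(t+1)\varrho^t$ after $t$ steps.

So $\tilde O(\sqrt{\mu_+/\mu_-})$ steps reach any prescribed inverse polynomial accuracy. Errors in the products are amplified by at most $\Lambda^{O(1)}$ in total. If these errors are small enough, induction shows that the iterates remain bounded by $\Lambda^{O(1)}\|v\|$, and the output has the required accuracy. ∎

**Lemma C.5 (Low-rank correction).** *Suppose $M^{-1}$, $U$ and $F$ have cost $\mathcal T$, the product $UF$ has inner dimension $j\le\Lambda^{O(1)}$, and $\|(M+UF)^{-1}\|\le\Lambda^{O(1)}$. After $\tilde O(j\mathcal T+j^3/m)$ units, $(M+UF)^{-1}$ has cost $\mathcal T+j^2/m$.*

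**Proof.** Let $\Gamma=I+FM^{-1}U$. The Woodbury identity gives
$$(M+UF)^{-1}=M^{-1}-M^{-1}U\Gamma^{-1}FM^{-1},\qquad\Gamma^{-1}=I-F(M+UF)^{-1}U.$$
The second formula shows that $\|\Gamma^{-1}\|\le\Lambda^{O(1)}$. Compute the $j$ columns of $\Gamma$ to sufficient inverse polynomial accuracy and invert the result in $O(j^3)$ operations. Then apply the first formula. ∎
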